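# When Does Domain-wise Adversarial Training Remove Spurious Features? Critical Dimensions and the Number of Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-wise Adversarial Training (AT) shares one perturbation among all samples of a training domain. It is believed to remove spurious features because they are low-dimensional. We determine how low the dimension must be.

We study the population cross-entropy over all classifiers. The spurious features occupy an unknown $k$-dimensional subspace, have exponentially decaying densities, and are independent of the invariant features given the label. We ask whether, as the perturbation radius grows, every classifier whose adversarial risk approaches the clean risk of the invariant predictor must approach that predictor.

With one domain and generic class means and covariances, this holds exactly when $k\le3$ for two classes and $k\le2$ for more classes. For $k\ge3$, the number of generic domains needed to guarantee it is exactly $k-2$ for two classes and lies between $k/2$ and $k$ for three. For four or more classes, no number of domains gives this guarantee. The failures arise when the invariant features leave some label noise, and they are a form of Stein's paradox. One perturbation per class removes the restriction on dimension. Our guarantees apply to training when the invariant predictor tolerates large shared perturbations. We give such a task on which sample-wise AT fails at every radius.

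## 1 Introduction

A classifier that uses backgrounds or colors can fail when their correlation with the label changes. Wang et al. [1] proposed to address this out-of-distribution (OOD) problem with structured adversarial training. They observed that a perturbation shared across a domain can be much larger than a sample-wise perturbation before accuracy suffers. They argued that such perturbations remove spurious features because those features have low rank, and designed two methods, MAT and LDAT, on this principle.

The principle is not established by their analysis. Their theorem concerns a two-dimensional linear model and bounds its spurious weight from below, so it cannot certify that this weight is small. Nonlinear classifiers raise a further difficulty. Such a classifier may use the background near the clean data, where testing takes place, and ignore it after a large perturbation.

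We characterize when a shared perturbation rules out this behavior. In the model described above, our contributions are as follows.

- **A critical dimension.** For one domain, let $r\ge1$ be the rank of the differences between class means. Let $q$ be the largest rank of a contrast of class covariances in the remaining directions. For Gaussian spurious features, and for all laws with generic means and covariances, invariance is forced if and only if $2r+q\le4$. We give rates below the threshold. Above it, label noise permits a classifier that keeps the spurious features at almost no adversarial cost.
- **The number of domains.** For $k\ge3$ and generic moments, two classes need exactly $k-2$ domains and three classes need between $k/2$ and $k$. With four or more classes, an open set of configurations fails for every number of domains.
- **A remedy and a separation.** Class-wise perturbations force invariance in every dimension from one domain. We also construct a task on which domain-wise AT over a plain Euclidean ball succeeds, while Empirical Risk Minimization (ERM) and sample-wise AT at every radius fail.

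## 2 Related Work

**AT for OOD Generalization.** Shared perturbations were introduced as attacks in [2] and used for training in [3]. Class-wise perturbations were proposed as a defense in [4]. Xin et al. [5] relate a linearization of domain-wise AT to Invariant Risk Minimization (IRM). Sample-wise AT can increase spurious reliance in linear models [6]. Montasser et al. [7] bound the sample complexity of minimizing the worst risk over shared transformations. Our question is what a small worst risk implies when the dependence between features and labels changes.

**The Number of Domains.** In linear Gaussian models, IRM needs a number of generic domains linear in the spurious dimension [8]. Covariance information reduces this to a logarithmic number [9] or to two [10]. Recent work studies the diversity and computation required [11]. These methods identify invariant features through variation across domains. Here they are distinguished by tolerance to shared perturbations, and the classifier is unrestricted, so the counts rest on different assumptions.

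**Stein's Paradox.** Our question is related to the admissibility of translation-invariant procedures [12]. Fox [13] proves admissibility of multiple decision procedures with one nuisance location. Portnoy and Stein [14] show that the best invariant test can be inadmissible in three or more dimensions.

The closest precedents concern estimating one or two coordinates of a location vector. There the critical dimensions three and two already appear, in examples of Portnoy [15] and in theorems of Berger [16] under conditions on the moment structure. We borrow Blyth's method [17] and Berger's anisotropic scaling of priors. Our fixed-point construction follows the small-data method for semilinear equations [18], and its Fourier estimate uses the $TT^*$ argument of restriction theory [19, 20]. We add the reduction from AT, finite-radius bounds, a construction that allows covariance differences of any signature, and the results for several domains.

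## 3 Domain-wise and Sample-wise AT

### 3.1 Preliminaries

**Data.** There are $m$ domains and $K\ge2$ classes, with fixed class probabilities $p_y>0$. In orthonormal coordinates unknown to the learner, $X=(Z,S)\in\mathbb R^d\times\mathbb R^k$. The law of $(Z,Y)$, called the *invariant task*, is the same in all domains. Given $Y=y$ in domain $e$, the spurious feature $S$ is independent of $Z$ and has density
$$Q_{e,y}(s)\le Be^{-|s|}.\tag{1}$$
Its mean, covariance and characteristic function are $\mu_{e,y}$, $\Sigma_{e,y}$ and $\chi_{e,y}$. By (1), $\chi_{e,y}$ is holomorphic near zero. A *contrast* is a vector in $\mathbb R^K$ whose entries sum to zero.

A classifier $f$ is any Borel map into the probability simplex. The *invariant predictor* $f^*_y(z)=\Pr(Y=y\mid Z=z)$ is a fixed version defined on all of $\mathbb R^d$. Its risk is $R^*=\mathbb E[-\log f^*_Y(Z)]\le\log K$. The task is *$\alpha$-noisy* if
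$$F:=\mathbb E[\operatorname{diag}f^*-f^*f^{*\top}]$$
satisfies $v^\top Fv\ge\alpha|v|^2$ for every contrast $v$. For two classes, this holds for some $\alpha>0$ whenever $Z$ does not determine $Y$. Only our negative results need noise.

**Domain-wise AT.** For a perturbation set $\Delta$, define
$$R_e(f;\delta)=\mathbb E_e[-\log f_Y(X+\delta)],\qquad A_e(f)=\sup_{\delta\in\Delta}R_e(f;\delta)-R^*.$$
Domain-wise AT minimizes $A(f)=\frac1m\sum_eA_e(f)$. We assume only that $\Delta$ contains $\{(0,x):|x|\le\epsilon\}$. This holds for the Euclidean ball used by MAT. It holds for the rank-$l$ set used by LDAT if the images in the spurious subspace have rank at most $l$ in each channel.

Put $\tau=A(f^*)\ge0$. The regime suggested by the experiments of [1] has $\epsilon$ large and $\tau$ small.

**Spurious Reliance.** We measure the distance from the invariant predictor by
$$\operatorname{Rel}(f)=\int\mathbb E\|f(Z,s)-f^*(Z)\|_1^2\,e^{-|s|}\,ds.$$
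Consider any test domain satisfying (1), including one with reversed correlations. In that domain,
$$\mathbb E\|f(X)-f^*(Z)\|_1^2\le B\operatorname{Rel}(f).\tag{2}$$
For example, if the two largest entries of $f^*$ always differ by at least $\gamma$, the test error of $f$ exceeds the invariant Bayes error by at most $B\operatorname{Rel}(f)/\gamma^2$.

Constants $c,C>0$ may depend on $B$, $p$ and the spurious laws, and on $\alpha$ in negative results. They do not otherwise depend on the invariant task, on $d$, or on $\Delta$.

### 3.2 A Task on Which Sample-wise AT Fails

Let $Y=\pm1$ be uniform, and let $V=Y$ with probability $3/4$ and $V=-Y$ otherwise. Draw $\xi$ uniformly from $\{\pm1\}^n$ and $N\sim\mathcal N(0,1)$, independently. Set
$$Z=(\xi,\;V\gamma\xi/\sqrt n),\qquad\gamma=n^{-1/8}.$$
There is one training domain, with $S=Y+N$. At test time $S=-Y+N$. The invariant signal is weak, but its direction varies from sample to sample.

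**Proposition 3.1.** *Let $n\to\infty$.*

1. *Let $\Delta$ be the Euclidean ball of radius $n^{1/8}$. Then $\tau\to0$. For any $f_n$ within $o(1)$ of minimizing $A$, the test error tends to $1/4$ and $\mathbb E_{\rm test}f_{n,Y}(X)\to5/8$.*
2. *Let $\epsilon_n'\ge0$ be arbitrary. If $f_n$ is within $o(1)$ of minimizing $\mathbb E\sup_{|\delta|\le\epsilon_n'}[-\log f_Y(X+\delta)]$, then $\limsup\mathbb E_{\rm test}f_{n,Y}(X)\le1/2$.*

Thus sample-wise AT gives the true test label no more probability than a coin flip does. Radius zero is ERM. The proof is in Appendix E.

## 4 Theoretical Analysis

Write $\omega_j(\ell)=\ell^{(j-4)/2}$ for $0\le j<4$, and $\omega_4(\ell)=1/\log\ell$.

**Definition 4.1.** The training domains *force invariance*, with rate $\omega_j$, if for every invariant task, every $\Delta$, every $f$ and every $\eta>0$,
$$A(f)\le\eta\quad\Longrightarrow\quad\operatorname{Rel}(f)\le C\omega_j(\ell),\qquad\text{whenever }\ell:=\min(\epsilon,\eta^{-1/2})\ge8.$$
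They *admit a shortcut* if, for every $\alpha>0$, every $\alpha$-noisy task and every $\Delta$, some $f$ satisfies
$$A(f)\le2\tau,\qquad R_e(f;0)\le R^*-c\ \text{ for all }e,\qquad\operatorname{Rel}(f)\ge c.$$

Taking $\Delta=\{0\}\times\mathbb R^k$, where $\tau=0$, shows that the two properties exclude each other. A shortcut has adversarial risk at most $\tau$ above that of $f^*$, and it has strictly better clean risk in every training domain.

### 4.1 One Training Domain

Let $m=1$ and omit the index $e$. Let $\mathcal V=\operatorname{span}\{\mu_y-\mu_1\}$ and $r=\dim\mathcal V$. Let $q$ be the largest rank, over contrasts $v$, of the quadratic form $\sum_yv_y\Sigma_y$ restricted to $\mathcal V^\perp$.

**Theorem 4.2.**

1. *If $k+r\le4$, the domain forces invariance with rate $\omega_{k+r}$.*
2. *Suppose that the $Q_y$ are Gaussian, or are translates of one density. If $r\ge1$ and $2r+q\le4$, the domain forces invariance with rate $\omega_{2r+q}$.*
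3. *For arbitrary laws satisfying (1), if $r\ge1$ and $2r+q\ge5$, the domain admits a shortcut.*

For almost every choice of means and covariances, $r=\min(k,K-1)$ and $q=k-r$. Parts 1 and 3 then cover all cases: **the critical dimension is three for two classes, and two otherwise.**

**Remark.** When the label only translates the spurious feature, $q=0$ and the criterion is $r\le2$. In that model, one domain suffices for two or three classes in any dimension. It can fail for four.

The threshold comes from the cost of hiding the label. A randomized perturbation is spread over a length $L$ in each direction where the means differ, and over $\sqrt L$ where only the covariances differ. At unit density its mass is $L^{r+q/2}$. Each unit of mass leaks information of order $L^{-2}$. The total leakage vanishes if $2r+q<4$, and a logarithmic profile handles equality.

### 4.2 Several Training Domains

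**Theorem 4.3.** *The domains force invariance, with rate $\omega_4$ or better, in each of the following cases:*

1. *$k\le2$;*
2. *$K=2$ and the vectors $\mu_{e,2}-\mu_{e,1}$ span a space of dimension at least $k-2$;*
3. *$K=3$, $m\ge k$, and the means lie outside a fixed Lebesgue-null set.*

*Conversely, suppose that $K=2$ and $m\le k-3$, or $K=3$ and $2m\le k-1$, or $K\ge4$ and $k\ge3$. Then there is a nonempty open set of means and covariances such that all laws satisfying (1) with these moments admit a shortcut.*

Hence the least $m$ that guarantees invariance for almost all means and covariances is as follows.

| | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| $k\le2$ | $1$ | $1$ | $1$ |
| $k\ge3$ | $k-2$ | between $\lceil k/2\rceil$ and $k$ | no finite number |

**Remark.** The proof explains the benefit of a separate perturbation for each domain. By varying their distributions slightly, the adversary uses differences in means to cancel differences in higher moments. Pooling the domains loses this ability. A pooled binary domain with generic moments admits a shortcut for every $k\ge4$, by Theorem 4.2.

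### 4.3 Consequences for Training

The positive results hold for every classifier, however it was obtained. For instance, suppose that a model class contains $f^*$ and that its empirical objective is uniformly within $\gamma$ of the population objective. Then they apply to the empirical minimizer with $\eta=\tau+2\gamma$.

When a shortcut exists, even a vanishing preference for clean accuracy causes spurious reliance.

**Corollary 4.4.** *Fix $p$ and the spurious laws. Take a sequence of $\alpha$-noisy tasks and perturbation sets, and weights $\lambda_n>0$, with $\lambda_n\to0$ and $\tau_n+\epsilon_n^{-2}=o(\lambda_n)$. Let $f_n$ minimize*
$$A(f)+\frac{\lambda_n}m\sum_e\big(R_e(f;0)-R^*\big)$$
*up to $o(\lambda_n)$. If the domains force invariance, then $\operatorname{Rel}(f_n)\to0$. If they admit a shortcut, then $\liminf\operatorname{Rel}(f_n)>0$.*

In high dimension, an entire class can be lost.

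**Proposition 4.5.** *For every $a\in(0,1/2)$ there are $k$ and densities $Q_1,Q_2$ with the following property. Let $m=1$ and $\Delta=\{0\}\times\mathbb R^k$. For every balanced binary task with $a\le f^*_y\le1-a$, some exact minimizer of $A$ misclassifies every test sample of class 2 when $Q_1$ and $Q_2$ are exchanged.*

The invariant Bayes error here can be as small as $a$.

### 4.4 One Perturbation per Class

Following [4], let the perturbation depend on the label:
$$A^{\rm cw}(f)=\frac1m\sum_{e,y}p_y\sup_{\delta\in\Delta}\mathbb E_e[-\log f_y(X+\delta)\mid Y=y]-R^*.$$

**Theorem 4.6.** *For all $m,k,K$ and $\eta\ge0$, the inequality $A^{\rm cw}(f)\le\eta$ implies $\operatorname{Rel}(f)\le C(\eta+e^{-\epsilon/2})$. Moreover, $A^{\rm cw}(f^*)\le C(\tau+\sqrt\tau)$.*

So whenever $\tau\to0$ and $\epsilon\to\infty$, class-wise AT recovers the invariant predictor in any fixed spurious dimension.

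## 5 Conclusion

In our model, low dimension does explain when domain-wise AT removes spurious features, and the critical dimension is small. Enough generic domains compensate for higher dimension with two or three classes, but need not with four. Class-wise perturbations avoid the obstruction.

We have not determined the exact number of domains for three classes, or classified all laws with degenerate moments. We also do not show that gradient descent finds a shortcut, or that the exact minimizer at finite radius uses one when the clean risk has zero weight.

## Appendix A: Criteria for Invariance and for Shortcuts

### A.1 Removing the Invariant Task

**Lemma A.1.** *For every $f$ there are functions $a_y:\mathbb R^k\to[-C,C]$ such that $D=\sum_yp_ya_y$ satisfies*
$$|a(s)|^2+\mathbb E\|f(Z,s)-f^*(Z)\|_1^2\le CD(s),\tag{3}$$
*and, for all $e,y,x$,*
$$\int a_y(x+v)Q_{e,y}(v)\,dv\le\mathbb E_e\Big[\log\frac{f^*_y(Z)}{f_y(Z,S+x)}\,\Big|\,Y=y\Big].\tag{4}$$

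*Proof.* Put $b_y(s)=\mathbb E[\log(f^*_y(Z)/f_y(Z,s))\mid Y=y]$. Jensen's inequality gives $p_ye^{-b_y}\le\mathbb Ef_y(Z,s)$. Hence
$$\sum_yp_ye^{-b_y}\le1,\tag{5}$$
and $b_y\ge\log p_y$. Let $a_y=\min\{b_y,(1+\log K)/\min_jp_j\}$. Conditional independence gives (4).

If some entry is truncated at $s$, then $D(s)\ge1+\log K+\sum_yp_y\log p_y\ge1$, and (3) follows from boundedness. Otherwise (5) gives
$$D\ge\sum_yp_y(a_y+e^{-a_y}-1)\ge c|a|^2.$$
In this case also $D=\mathbb E\,\mathrm{KL}(f^*(Z)\,\|\,f(Z,s))$, so Pinsker's inequality completes (3). ∎

### A.2 A Criterion for Invariance

Call the domains *balanced of type $(r',q')$* if there are subspaces $W_0\subset W\subset\mathbb R^k$ and smooth complex functions $T_e$ near $0\in W$ such that:

- $\operatorname{codim}W=r'$, $\dim W-\dim W_0=q'$, and $T_e(0)=1$;
- near zero, each function $H_y=\sum_eT_e(\chi_{e,y}-\chi_{e,1})$ on $W$ vanishes on $W_0$, together with its first derivatives along $W$.

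**Lemma A.2.** *Balance of type $(r',q')$ with $2r'+q'\le4$ forces invariance with rate $\omega_{2r'+q'}$. Without any balance assumption, $A_e(f)\ge-C\epsilon^{-2}$ for all $e$ and $f$.*

*Proof.* The first three steps apply to any type. Use coordinates $(x_1,x_2,x_3)\in W^\perp\oplus(W\cap W_0^\perp)\oplus W_0$.

**Positive kernels.** Extend $T_e$ by projection onto $W$. By Taylor's formula, $H_y$ is a combination, with smooth coefficients, of the coordinates of $\xi_1$ and the products of two coordinates of $\xi_2$. Multiply by a smooth cutoff equal to one near zero, invert the Fourier transform, and take real parts. This gives real Schwartz functions with $\int t_e=1$ and
$$\sum_et_e*(Q_{e,y}-Q_{e,1})=\sum_i\partial_{x_{1,i}}g_{y,i}+\sum_{i,j}\partial_{x_{2,i}}\partial_{x_{2,j}}g_{y,ij}.\tag{6}$$

Let $\kappa(x)=(1+|x|/\lambda)^{-k-4}$. For any $t$ with finite absolute moments,
$$\Big|t*\kappa-\kappa\int t\Big|\le\kappa\int|t(v)|\big((1+|v|/\lambda)^{k+4}-1\big)\,dv.$$
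Fix $\lambda$ so large that $\kappa_e:=t_e*\kappa$ lies between $\kappa/2$ and $2\kappa$. We also have $Q_{e,y}*\kappa\ge c\kappa$, and $|g|*\kappa\le C\kappa$ for each $g$ in (6).

**The prior.** Put $n=r'+q'/2$ and
$$\rho=(1+|x_1|^2+|x_2|^4)^{1/2}.$$
In $\mathbb R^{r'}\times\mathbb R^{q'}$, the set $\{\rho\le t\}$ has volume at most $Ct^n$ and lies in the ball of radius $t$. For $L\ge4$ we use one of two profiles:
$$h=(1-\rho/L)_+,\quad\beta=\frac1L;\qquad\text{or}\qquad h=\Big(1-\frac{\log\rho}{\log L}\Big)_+,\quad\beta=\frac1{\rho\log L}.$$
Since $|\nabla_1\rho|\le1$, $|\nabla_2\rho|\le2\sqrt\rho$ and $|\nabla_2^2\rho|\le C$, the $C^2$ function $\varphi=h^4$ satisfies
$$|\nabla_1\varphi|+|\nabla_2^2\varphi|\le C\beta\sqrt\varphi.\tag{7}$$

Let $\pi=\varphi\,dx_1dx_2\otimes\delta_0(dx_3)$, with total mass $|\pi|$, and let $I=\int_{\rho<L}\beta^2\,dx_1dx_2$. The first profile gives $|\pi|\le CL^n$ and $I\le CL^{n-2}$. For $n=2$, summation over dyadic shells shows that the second gives $|\pi|\le CL^2/\log^4L$ and $I\le C/\log L$.

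**Averaging the risk.** Define $w_y=\sum_e\kappa_e*\pi*Q_{e,y}$. Since $\varphi\ge1/16$ on $\{\rho\le2\}$,
$$w_1\ge c\,\kappa*\pi\ge c'e^{-|s|}.\tag{8}$$
By (6), (7) and Cauchy–Schwarz inside the convolution,
$$\int\frac{|w_y-w_1|^2}{w_1}\le CI.$$
Together with (3), this yields
$$\sum_yp_y\int w_ya_y\ge\frac12\int w_1D-CI.$$

On the other hand, (4), boundedness of $a$, and $A_e\ge-\log K$ give
$$\sum_yp_y\int a_y(x+v)Q_{e,y}(v)\,dv\le A_e+C\mathbf 1_{|x|>\epsilon}.$$
Integrate against $\kappa_e*\pi$ and sum over $e$. If $L\le\epsilon/2$, the mass outside the ball of radius $\epsilon$ is at most $C|\pi|\epsilon^{-4}$. Therefore
$$0\le\frac12\int w_1D\le|\pi|\,\|\kappa\|_1\sum_eA_e+C|\pi|\epsilon^{-4}+CI.\tag{9}$$

**Conclusion.** If $A(f)\le\eta$, take $L=\ell/2$. Then (3), (8) and (9) give $\operatorname{Rel}(f)\le C(|\pi|L^{-2}+I)$, which is the stated rate.

Any single domain is balanced of type $(k,0)$, with $W=\{0\}$. Apply (9) to that domain alone, with the first profile and $L=\epsilon/2$. Since $|\pi|\ge cL^k$, we obtain $A_e\ge-C\epsilon^{-2}$. For $\epsilon<8$, use $A_e\ge-\log K$. ∎

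### A.3 A Criterion for Shortcuts

For a contrast-valued function $u$ on $\mathbb R^k$, define
$$\mathcal L_eu(x)=\sum_y\int u_y(x+v)Q_{e,y}(v)\,dv.$$

**Lemma A.3.** *The domains admit a shortcut if some bounded contrast-valued $u$, not almost everywhere zero, satisfies*
$$\mathcal L_eu(x)\ge c\int|u(x+v)|^2e^{-|v|}\,dv\qquad\text{for all }e,x.\tag{10}$$

*Proof.* The matrix $F$ is invertible on contrasts. Put $t=\theta F^{-1}u$, with $\theta>0$ small enough that $|t|\le1$, and define
$$f_y(z,s)=\frac{f^*_y(z)e^{t_y(s)}}{\langle f^*(z),e^{t(s)}\rangle}.$$

Fix $\delta=(\delta_z,x)\in\Delta$. Write $g=f^*(Z+\delta_z)$, $f^*=f^*(Z)$ and $t=t(S+x)$. The perturbed loss is $-\log g_Y-t_Y+\log\langle g,e^t\rangle$. Its first term has mean at most $R^*+\tau$, and Pinsker's inequality gives $\frac12\mathbb E\|g-f^*\|_1^2\le\tau$. Also,
$$\log\langle g,e^t\rangle\le\log\langle f^*,e^t\rangle+C|t|\,\|g-f^*\|_1\le\langle f^*,t\rangle+C'|t|^2+\tfrac12\|g-f^*\|_1^2.$$
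Conditional independence and the identity $p_y\mathbb E[f_j^*\mid Y=y]=\mathbb E[f^*_yf^*_j]$ give $\mathbb E_e[t_Y-\langle f^*,t\rangle]=\theta\mathcal L_eu(x)$. Hence, for small $\theta$,
$$R_e(f;\delta)-R^*\le2\tau-\theta\mathcal L_eu(x)+C\theta^2\int|u(x+v)|^2e^{-|v|}dv\le2\tau-\frac\theta2\mathcal L_eu(x).$$
So $A(f)\le2\tau$. At $\delta=0$ the term $2\tau$ is absent, and $\mathcal L_eu(0)>0$ gives the clean improvement.

Finally, let $f$ be any classifier and $b=\|f(X)-f^*(Z)\|_1$. Then $\log(f_Y/f_Y^*)\le\log(1+b/f_Y^*)\le\sqrt{b/f_Y^*}$, and $\mathbb E[1/f^*_Y]\le K$. Cauchy–Schwarz and (2) yield
$$R^*-R_e(f;0)\le\sqrt K\,\big(B\operatorname{Rel}(f)\big)^{1/4}.\tag{11}$$
This bounds the reliance from below. ∎

## Appendix B: Proof of Theorem 4.2

**Proof of part 1.** Take $W=\mathcal V^\perp$, $W_0=\{0\}$ and $T=1$. The means agree along $W$, so the domain is balanced of type $(r,k-r)$. Apply Lemma A.2.

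**Proof of part 2.** For translates, the $\chi_y$ agree on $\mathcal V^\perp$, which gives type $(r,0)$. For Gaussians, on $\mathcal V^\perp$ we have
$$\chi_y-\chi_1=\chi_1\big(e^{-\xi^\top(\Sigma_y-\Sigma_1)\xi/2}-1\big).$$
This settles $q=0$. It remains to treat $r=1$ and $q\in\{1,2\}$.

Let $\mathcal B$ be the space of covariance contrasts on $\mathcal V^\perp$. Every $B_1\in\mathcal B$ vanishes, as a quadratic form, on the kernel of every $B_0\in\mathcal B$ of rank $q$. Otherwise $B_0+tB_1$ would have larger rank for small $t\ne0$.

Suppose that only finitely many such kernels occur. Forms of rank $q$ are dense in $\mathcal B$, and a real vector space is not a finite union of proper subspaces. So one of these kernels, $W_0$, lies in the kernel of every form. This gives type $(1,q)$.

Otherwise the zero set of a fixed form of rank $q$ contains infinitely many subspaces of codimension $q$. It must then be a union of two hyperplanes, and $q=2$. One of the hyperplanes, $W$, contains at least three of the kernels. A quadratic form that vanishes on three distinct hyperplanes of $W$ vanishes on $W$. This gives type $(2,0)$, with the same rate.

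**Proof of part 3.** Set $(r',q')=(3,0)$ if $r\ge3$, $(2,1)$ if $r=2$, and $(1,3)$ if $r=1$. In each case $n:=r'+q'/2\ge5/2$.

**Step 1: The symbol.** Choose contrasts $v^1,\dots,v^{r'}$ whose mean vectors $\sum_yv^i_y\mu_y$ are independent. We may also arrange that $\sum_yv_y^1\Sigma_y$ has rank $q$ on $\mathcal V^\perp$, since both conditions are generic. Choose a $q'$-dimensional subspace of $\mathcal V^\perp$ on which this form is nonsingular.

Consider the sum of that subspace and the span of the chosen mean vectors. Parametrize it as $\xi=\Lambda^\top(\sigma,\zeta)$, where $\sigma_i=\langle\xi,\sum_yv_y^i\mu_y\rangle$ and $\zeta\in\mathbb R^{q'}$ gives coordinates on the subspace. Put
$$P_i(\sigma,\zeta)=\sum_yv^i_y\chi_y\big(\Lambda^\top(\sigma,\zeta)\big).$$
For $u(s)=\sum_iv^iU_i(\Lambda s)$, we have $\mathcal Lu(x)=(\mathcal PU)(\Lambda x)$, where $\mathcal P$ is the Fourier multiplier with row symbol $P$.

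We have $P=\mathrm i\sigma+O(|\sigma|^2+|\zeta|^2)$ and $P_1(0,\zeta)=-\frac12B_0(\zeta)+O(|\zeta|^3)$, where $B_0$ is a nonsingular real quadratic form. The holomorphic implicit function theorem gives a function $\Gamma$ with $P(\Gamma(\zeta),\zeta)=0$ and $\Gamma_1=-\frac{\mathrm i}2B_0+O(|\zeta|^3)$. Thus $\Phi=\operatorname{Im}\Gamma_1$ has nonsingular Hessian near zero. On a sufficiently small real ball $\Omega$ about zero,
$$|P|\ge c|\sigma-\Gamma(\zeta)|\ge c'\big(|\sigma-\operatorname{Re}\Gamma(\zeta)|+|\Phi(\zeta)|\big).\tag{12}$$
When $q'=0$, all references to $\zeta$ are omitted.

**Step 2: A Fourier estimate.** Let $\Pi_\lambda$ be the Fourier projection onto $\Omega\cap\{|P|\le\lambda\}$. We claim that
$$\|\Pi_\lambda\|_{L^2\to L^s}\le C\lambda^{n\vartheta},\qquad\vartheta=\frac12-\frac1s,\quad2\le s<6.\tag{13}$$

Take a smooth cutoff $b(\zeta)\ge0$, equal to one on the projection of $\Omega$ and supported where the Hessian of $\Phi$ is nonsingular. The stationary phase theorem [20, Chapter VIII] gives
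$$\sup_x\Big|\int b(\zeta)e^{\mathrm i(x\cdot\zeta+t\Phi(\zeta))}\,d\zeta\Big|\le C|t|^{-q'/2}.$$
By interpolation with Plancherel's theorem, the multiplier $be^{\mathrm it\Phi}$ has $L^{s'}\to L^s$ norm at most $C|t|^{-q'\vartheta}$. Since $q'\vartheta<1$, the multiplier
$$\frac b{1+\Phi^2/\lambda^2}=\frac12\int e^{-|t|}\,b\,e^{\mathrm it\Phi/\lambda}\,dt$$
has $L^{s'}\to L^s$ norm at most $C\lambda^{q'\vartheta}$. By $TT^*$, its square root has $L^2\to L^s$ norm at most $C\lambda^{q'\vartheta/2}$. That square root is bounded below where $b=1$ and $|\Phi|\le C\lambda$.

Let $g$ lie in the range of $\Pi_\lambda$, and let $x_1$ be the variable dual to $\sigma$. By (12), for almost every $x_1$,
$$\|g(x_1,\cdot)\|_s\le C\lambda^{q'\vartheta/2}\|g(x_1,\cdot)\|_2.$$
Also by (12), for each $\zeta$ the $\sigma$-support of $\hat g$ has measure at most $C\lambda^{r'}$. Apply Plancherel in the second variable, then Minkowski's inequality, and then Hausdorff–Young and Hölder in the first. This gives
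$$\big\|\,\|g(x_1,\cdot)\|_2\big\|_{L^s(dx_1)}\le C\lambda^{r'\vartheta}\|g\|_2.$$
The last two inequalities prove (13).

**Step 3: An inverse.** Let $\kappa$ be a Schwartz probability density with $\hat\kappa$ supported in $\Omega$. Let $G$ be the multiplier with column symbol $\overline P\hat\kappa/|P|^2$. The zero set of $P$ in $\Omega$ is null by (12).

Take $p=11/9$. Both $p'=11/2$ and $2p=22/9$ lie in $[2,6)$. The part of $G$ on $\{\lambda/2<|P|\le\lambda\}$ factors as $\Pi_\lambda M\Pi_\lambda$ with $\|M\|_{2\to2}\le C/\lambda$. By (13) and its dual, its $L^p\to L^{2p}$ norm is at most
$$C\lambda^{-1}\lambda^{n(1/p-1/2)}\lambda^{n(1/2-1/(2p))}=C\lambda^{n/(2p)-1}.$$
The exponent is at least $1/44$. Summing over dyadic $\lambda\le C$ shows that $G:L^p\to L^{2p}$ is bounded.

The operator $G$ preserves real functions. Moreover, $\mathcal PGw=\kappa*w$. Indeed, $\mathcal P$ is bounded on $L^{2p}$, and applying it to the partial sums gives functions that converge to $\kappa*w$ in $L^2$.

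**Step 4: A fixed point.** Let $E(x)=e^{-|x|}$ on $\mathbb R^{r'+q'}$, and let $\nu$ be the image of $e^{-|v|}dv$ under $\Lambda$. For small $\theta>0$, the map
$$w\mapsto\theta E+\nu*|Gw|^2$$
is a contraction on the real $L^p$ ball of radius $2\theta\|E\|_p$. Let $w>0$ be its fixed point, and put $U=E*Gw$.

Hölder's inequality shows that $U$ is bounded and continuous. Cauchy–Schwarz gives $|U|^2\le C\,E*|Gw|^2$. Since $\kappa*E\ge cE$,
$$\mathcal PU=\kappa*E*w\ge c\,\theta E*E+c'\,\nu*|U|^2$$
everywhere. In particular, $U\ne0$. Thus $u(s)=\sum_iv^iU_i(\Lambda s)$ satisfies (10), and Lemma A.3 applies. ∎

## Appendix C: Proof of Theorem 4.3

**Proof of part 1.** Take $W=\{0\}$ in Lemma A.2. The type is $(k,0)$.

**Proof of part 2.** Put $P_e=\chi_{e,2}-\chi_{e,1}$ and $d_e=\mu_{e,2}-\mu_{e,1}$. Define
$$W=\Big(\sum_ed_e\Big)^\perp,\qquad N=\operatorname{span}\{d_e\}^\perp,\qquad W_0=W\cap N^\perp.$$
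Then $\operatorname{codim}W\le1$ and $\dim N\le2$. The function $H=\sum_eP_e$ on $W$ has zero value and differential at zero.

The differentials of the $P_e$ vanish on $N$ and span the dual of $W_0$. Hence some of the $P_e$, together with the component $\xi_N$, form holomorphic coordinates near zero on the complexification of $W$. Expanding in these coordinates gives
$$H=H_0(\xi_N)+\sum_eg_eP_e,\qquad g_e(0)=0,\quad H_0=O(|\xi_N|^2).$$
With $T_e=1-g_e$, we obtain $\sum_eT_eP_e=H_0(\xi_N)$. The domains are balanced of type $(\operatorname{codim}W,\dim N)$, and Lemma A.2 applies.

**Proof of part 3.** Assume $k\ge3$. Let $M_e$ have columns $\mu_{e,2}-\mu_{e,1}$ and $\mu_{e,3}-\mu_{e,1}$. Generically, $M=\sum_eM_e$ has rank two. Let $W=\ker M^\top$, of dimension $n=k-2$, and put $P_e=(\chi_{e,2}-\chi_{e,1},\chi_{e,3}-\chi_{e,1})$ on $W$.

We claim that, generically, every pair of quadratic forms on $W$ equals $\sum_{e\le n+1}l_e(\xi)M_e^\top\xi$ for suitable linear forms $l_e$. Since $n+1\le m-1$, the matrices $M_1,\dots,M_{n+1}$ vary freely when $M$ is fixed. Failure is an algebraic condition on them, so by Fubini's theorem one example suffices.

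Take $M_e^\top\xi=\xi_e\mathbf e_1+\xi_{e-1}\mathbf e_2$, with $\xi_0=\xi_{n+1}=0$. Modulo linear multiples of these vectors, for $1\le i,j\le n$,
$$\xi_i\xi_j\mathbf e_1\equiv-\xi_i\xi_{j-1}\mathbf e_2\equiv\xi_{i+1}\xi_{j-1}\mathbf e_1.$$
Iteration gives zero. Also $\xi_i\xi_j\mathbf e_2\equiv-\xi_{i+1}\xi_j\mathbf e_1\equiv0$. This proves the claim.

Let $\mathcal O$ be the ring of holomorphic germs at $0\in W$, with maximal ideal $\mathfrak m$. The linear part of $P_e$ is $\mathrm iM_e^\top\xi$, so the claim gives
$$\mathfrak m^2\mathcal O^2=\sum_e\mathfrak mP_e+\mathfrak m^3\mathcal O^2.$$
Nakayama's lemma yields $\mathfrak m^2\mathcal O^2=\sum_e\mathfrak mP_e$. Since $\sum_eP_e\in\mathfrak m^2\mathcal O^2$, we can write $\sum_eP_e=\sum_eg_eP_e$ with $g_e(0)=0$. Taking $T_e=1-g_e$ gives type $(2,0)$.

**Proof of the converse.** Set $(r',q')=(1,3)$, $(2,1)$ or $(3,0)$ according as $K=2$, $K=3$ or $K\ge4$. Now put $n=r'+q'/2>2$.

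**Step 1: A model solution.** On $\mathbb R^{r'}\times\mathbb R^{q'}$, use $\rho$ from Appendix A and the dilations $D_\lambda(x_1,x_2)=(\lambda x_1,\sqrt\lambda x_2)$. Assign weight $1$ to a derivative in $x_1$ and weight $1/2$ to a derivative in $x_2$. Define
$$\mathcal MU=\operatorname{div}_{x_1}U+\sum_j\partial^2_{x_{2,j}}U_1.$$
Its symbol $P$ has $|P|^2=|\sigma|^2+|\zeta|^4$.

Let $H$ be the inverse Fourier transform of the locally integrable function $\overline P/|P|^2$. A dyadic partition writes $H=\sum_{j\in\mathbb Z}2^{j(n-1)}H_0\circ D_{2^j}$, with $H_0$ Schwartz. Take a smooth, compactly supported $g\ge0$ with $g\ge1$ on $\{\rho\le2\}$. Then $V=H*g$ satisfies $\mathcal MV=g$, and its derivatives of total weight $w$ are $O(\rho^{1-n-w})$.

Put $U=\sum_{j\ge0}2^{-j}V\circ D_{2^{-j}}$. Then
$$\mathcal MU=\sum_{j\ge0}4^{-j}g\circ D_{2^{-j}}\ge c\rho^{-2}.$$
Because $n>2$, each derivative of $U$ of weight $w\ge0$ is bounded by
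$$C\sum_{j\ge0}2^{-j(1+w)}(1+2^{-j}\rho)^{1-n-w}\le C\rho^{-1-w}.\tag{14}$$

**Step 2: Transfer to the data.** Let $v^i=\mathbf e_{i+1}-\mathbf e_1$ for $i\le r'$. Suppose that a surjective linear map $\Lambda s=(s^1,s^2)$ satisfies the following in every domain, for every $i$:

- $\sum_yv^i_y\,\mathbb E_e[S^1\mid y]$ is within $\gamma$ of $\mathbf e_i$;
- $\sum_yv^i_y\,\mathbb E_e[S^2\mid y]=0$;
- $\frac12\sum_yv^i_y\,\mathbb E_e[S^2(S^2)^\top\mid y]$ is within $\gamma$ of $\mathbf 1_{i=1}I$.

Put $u(s)=\sum_iv^iU_i(D_{1/\lambda}\Lambda s)$ and $z=D_{1/\lambda}\Lambda x$. Expand $\mathcal L_eu(x)$ to second order about $z$. The terms of weights $0$ and $1/2$ cancel. To bound the remainder, use (1), (14) and $\rho(z)\le C(1+|v|)^2\rho(z+v)$. We obtain
$$\mathcal L_eu(x)=\lambda^{-1}\Big[\mathcal MU(z)+O\big((\gamma+\lambda^{-1/2})\rho(z)^{-2}\big)\Big].$$
The constant multiplying $\gamma$ depends only on $U$. Fix $\gamma$ small, and then choose $\lambda$ large for the given laws. Then $\mathcal L_eu(x)\ge c\rho(z)^{-2}$, whereas $\int|u(x+v)|^2e^{-|v|}dv\le C\rho(z)^{-2}$. Lemma A.3 gives a shortcut.

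**Step 3: Open sets of moments.** For $K\ge4$, let $\Lambda$ select the first three coordinates. Take $\mu_{e,i+1}-\mu_{e,1}$ near $\mathbf e_i$ for $i\le3$. Only the first condition is present, and it is open for every $m$.

For $K\le3$, the hypothesis says $k\ge mr'+q'$. Let $\mu_{e,1}=0$, and let the $mr'$ other means be distinct basis vectors. Let $s^1_i$ sum the coordinates assigned to class $i+1$, and let $s^2$ consist of $q'$ unused coordinates. Take $\Sigma_{e,2}=3I$ and all other covariances equal to $I$. All three conditions hold exactly.

For nearby moments, precede the map $s\mapsto s^2$ by the projection orthogonal to all differences $\mu_{e,i+1}-\mu_{e,1}$. These differences remain independent, so the projection varies continuously. The second condition stays exact, and the other two hold in a neighborhood. ∎

## Appendix D: Proofs for Sections 4.3 and 4.4

**Proof of Corollary 4.4.** Comparison with $f^*$ gives $A(f_n)\le\tau_n+\lambda_n\log K+o(\lambda_n)\to0$. This proves the first claim.

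If a shortcut exists, the infimum of the objective is at most $2\tau_n-c\lambda_n$. Lemma A.2 gives $A(f_n)\ge-C\epsilon_n^{-2}$. Hence the average clean risk of $f_n$ is at most $R^*-c+o(1)$. Apply (11). ∎

**Proof of Proposition 4.5.** Let $N$ be uniform on $[0,1)^k$ and $I$ uniform on $\{1,\dots,k\}$, independently. Set $S=N$ in class 1 and $S=\mathbf e_I+N$ in class 2. For $\theta:\mathbb Z^k\to[0,1/2]$, define
$$f(z,s)=(1-\theta(\lfloor s\rfloor))f^*(z)+\theta(\lfloor s\rfloor)\,(1,0).$$

The excess loss in class 2 is $-\log(1-\theta)\le\theta+\theta^2$. Given class 1, the odds $f_2^*/f_1^*$ have mean one and are at most $1/a$. So the mean excess loss in class 1 is nonpositive and at most $-\theta+\theta^2/(2a)$. Conditioning on $N$, we see that $A(f)\le0$ provided
$$\frac1k\sum_i(\theta+\theta^2)(x+\mathbf e_i)\le\max\Big\{0,\ \theta(x)-\frac{\theta(x)^2}{2a}\Big\}\qquad(x\in\mathbb Z^k).\tag{15}$$

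For $v\in\mathbb Z_{\ge0}^k$ with $|v|_1=t$, let $h(v)$ be the probability that $t$ uniform draws from $\{1,\dots,k\}$ have counts $v$. Set $h=0$ elsewhere. Then $h(v)=\frac1k\sum_ih(v-\mathbf e_i)$ for $v\ne0$.

Let $u_t$ be the maximum of $h$ at level $t$. This sequence is nonincreasing, with $u_0=1$ and $u_1=1/k$. If $4$ divides $k$, grouping the outcomes into four equal blocks and applying Stirling's formula gives $u_t\le C_0t^{-3/2}$, with $C_0$ absolute. Hence $\sum_{t\ge1}u_t\to0$ along such $k$.

Set $g_0=1/2$ and $g_t=g_{t-1}+g_{t-1}^2u_{t-1}+2u_t/a$. For large $k$, induction gives
$$g_t\le\tfrac34+(4+2/a)\sum_{j\ge1}u_j\le2.$$
Define $\theta(-v)=g_{|v|_1}h(v)$, which is at most $1/2$. The left side of (15) vanishes unless $x=-v$ at some level $t\ge1$. There it is at most
$$h(v)(g_{t-1}+g_{t-1}^2u_{t-1})=h(v)(g_t-2u_t/a)\le\theta(x)-\theta(x)^2/(2a).$$

Thus $A(f)\le0$. Letting $\epsilon\to\infty$ in Lemma A.2 shows that $f$ is a minimizer. After the exchange, class 2 has $\lfloor S\rfloor=0$. There $\theta=1/2$, so $f_1>1/2$. ∎

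**Proof of Theorem 4.6.** Some domain $e$ has class-wise excess risk at most $\eta$. Draw $S_j\sim Q_{e,j}$ for each class $j$, and $\zeta$ with density proportional to $e^{-|x|}$, all independently.

Perturb class $y$ by $x_y=\zeta+\sum_{j\ne y}S_j$. Every class then has the same spurious feature $\bar S=\zeta+\sum_jS_j$, whose density is at least $ce^{-|s|}$. By (1), $\Pr(|x_y|>\epsilon)\le Ce^{-\epsilon/2}$. So (4) and boundedness of $a$ give
$$\mathbb ED(\bar S)\le\eta+Ce^{-\epsilon/2}.$$
The first claim follows from (3).

For the second, fix $\delta\in\Delta$, and let $b_y$ be the excess loss of the perturbed $f^*$ in class $y$. The proof of (5) applies to these numbers, and $\sum_yp_yb_y\le\tau$. Therefore $\sum_yp_y(b_y+e^{-b_y}-1)\le\tau$. Each summand is nonnegative, so $b_y\le C(\tau+\sqrt\tau)$ uniformly in $\delta$. ∎

## Appendix E: Proof of Proposition 3.1

**Domain-wise AT.** Let $f^*$ assign probability $3/4$ to the sign of the inner product of the two blocks of $Z$. A shared perturbation $(a,b)$ changes this inner product from $Vn^{3/8}$ by
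$$V\gamma\langle a,\xi\rangle/\sqrt n+\langle a,b\rangle+\langle\xi,b\rangle.$$
The first two terms have size at most $1$ and $n^{1/4}$. The third has mean zero and variance at most $n^{1/4}$. Chebyshev's inequality gives $\tau=O(n^{-1/2})$.

Theorem 4.2 with $k=r=1$ now gives $\operatorname{Rel}(f_n)\to0$. The predictor $f^*$ has error $1/4$ and $\mathbb Ef_Y^*=5/8$, so (2) proves the claim.

**Sample-wise AT.** Write $J$ for the objective and $\sigma$ for the logistic function. Passing to subsequences leaves two cases.

*Case 1: $\epsilon_n'<\gamma$.* Both $\xi$ and $V$ can be recovered after any perturbation. The training Bayes predictor is $g_y=\sigma(y(V\log3+2S))$, and its loss is $2$-Lipschitz in $S$. So $\inf J$ exceeds the clean Bayes risk by at most $2\gamma$. By Pinsker's inequality, $f_n-g\to0$ in training probability.

The likelihood ratio of the test law to the training law has bounded second moment, so the same convergence holds at test time. Given $(Y,V)$, the test logit of the true label is Gaussian with mean at most $\log3-2<0$. Hence $\mathbb E_{\rm test}g_Y\le1/2$.

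*Case 2: $\epsilon_n'\ge\gamma$.* Put
$$t=\min\big\{1,\sqrt{\epsilon_n'^2-\gamma^2}\big\},\qquad b=1-t,\qquad S'=S-tY.$$
Both $X'=(Z,S')$ and $X''=(\xi,0,S')$ are admissible attacks. The Bayes predictor from $X''$ is $g_y(s)=\sigma(2bys)$. Call its risk $H_b$. Either $b=0$ or $\epsilon'_n-t\le\gamma$, so $J(g)\le H_b+2\gamma$.

Let $l'$ and $l''$ be the losses of $f_n$ at $X'$ and $X''$. Then
$$H_b\le\mathbb El''\le\mathbb E\max(l',l'')\le H_b+o(1).$$
It follows that $f_n(X'')-g(S')\to0$ in probability and $\mathbb E(l'-l'')_+\to0$. Therefore $(g_Y(S')-f_{n,Y}(X'))_+\to0$ in probability.

Given $X'$, each label has probability at least $\sigma(-\log3-2|S'|)$, and $S'$ is bounded in probability. The last convergence therefore holds for both labels, which gives $f_n(X')-g(S')\to0$ in probability.

The test law of $(X,Y)$ differs from the law of $(X',Y)$ by a Gaussian mean shift of size at most two in each class. So the convergence also holds at test time. There $YS\sim\mathcal N(-1,1)$, and $\mathbb E_{\rm test}\,\sigma(2bYS)\le1/2$. ∎
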